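# Any Differentially Private Mechanism Can Run on Approximate Mass Equipartitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many statistics, including the MICe estimator of the Maximal Information Coefficient, begin by cutting each variable into bins of equal mass. This step is an obstacle to differential privacy (DP). Changing one record can push another record across every bin boundary, and over the reals the boundaries cannot be released privately. We show that the obstacle disappears if the boundaries are randomized and kept hidden, and a few records beside them are discarded.

For $d$ real variables, $K$ bins per variable ($K$ a power of two), and any $\gamma\in(0,1]$, we give an efficient binning transform after which *every* $\varepsilon$-DP mechanism is $(\varepsilon+\gamma)$-DP. It needs no range or distributional assumption. It discards at most $48d^2K/\gamma$ records and mislabels $O(d^3K\log^3K/\gamma)$ in expectation, whatever the size of the dataset.

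We also prove a lower bound for rules that see and bin a single variable, with $K$ fixed and bin sizes tending to infinity. There our number of discards is optimal up to a constant when $8\gamma\le\varepsilon\le1$. If nothing is discarded, the optimal limiting privacy parameter is exactly $\varepsilon+\ln(2/(1+e^{-\varepsilon}))$.

## 1. Introduction

The Maximal Information Coefficient (MIC) scores a pair of variables by the largest normalized mutual information of a grid with at most $B$ cells (Reshef et al., 2011). Its efficient estimator, MICe, builds its grids from *mass equipartitions*, whose bins all hold the same number of points (Reshef et al., 2016). Such bins adapt to any marginal distribution and are unaffected by a monotone change of units. For the same reasons they appear in decile tables, calibration plots, and median-split trees.

Lazarsfeld, Johnson, and Adeniran (2022) found that these bins are the main difficulty in releasing MIC under differential privacy. Their sensitivity bound is $O(\log n/n)$ for fixed grids on $n$ points, but $O(B\log n/n)$ for MICe. They therefore switched to bins of equal width. The resulting statistic, MICr, needs a public range and depends on the scale on which the data are recorded.

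Behind that choice lies a general question: can a private mechanism be run on equal-mass bins without losing its privacy? The two standard approaches fail. With $K$ exact bins, one changed record can relabel $K-1$ others, so group privacy multiplies $\varepsilon$ by $K$. Alternatively, one can first release the boundaries privately. Under pure DP, however, even one median has rank error $\Omega(\log|X|/\varepsilon)$ on a domain $X$, so this is impossible over the reals (see Bun et al., 2015).

We answer the question for all mechanisms at once. To split a dataset, we choose a noisy position in sorted order and delete a window of $w$ consecutive records there. A new record that lands outside the window joins one side. A new record that lands inside pushes one record out at an end. In both cases the survivors gain just one record. Since either end can be used, the extra window position changes probabilities by a factor of at most $1+1/(w+1)$.

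At the next split, the record that was pushed out plays the role of the new one, so differences never multiply. Any tree of such splits can therefore precede any private mechanism at an arbitrarily small *additive* privacy cost (Theorem 1). In particular, this gives approximate mass equipartitions in any dimension (Theorem 2).

We then ask whether discarding is necessary. A second transform keeps every record, provided that bins hold $\Omega(\log K\log n/\gamma)$ records each. It turns $\varepsilon$ into at most $(1+d/2)\varepsilon+d\gamma$ (Theorem 3). For one variable, fixed $K$, and $n\to\infty$, a single lower bound shows that the second transform has the optimal privacy cost and, for small $\gamma$, that the first discards the optimal order of records (Theorem 4).

Finally, we return to MIC. For large $n$, moving the grid lines of MICe past $O(\log^2n/\varepsilon)$ points removes the factor $B$ from the noise, with no public range (Theorem 5). We also release the whole $K\times K$ equal-mass count matrix with the same leading error, as $K\to\infty$, as the Laplace mechanism on a fixed grid (Theorem 6).

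## 2. Preliminaries

### 2.1 Datasets, Bins, and Transforms

A *dataset* $D$ is a sequence of $n$ records. Each record has $d$ real coordinates, called *columns*, and may have other fields. We store the index of a record as one of its fields and use it to break ties. Every record then has a rank in $[n]=\{1,\dots,n\}$ in each column.

The size-$K$ *mass equipartition* of a column gives the record of rank $r$ the *exact label* $\lceil rK/n\rceil$. A *transform* is a randomized map that attaches labels to records and may discard some of them. Its output is the multiset of labeled survivors.

For multisets, we write $U\sqsubseteq U'$ if $U'$ equals $U$ or is obtained from $U$ by adding one element.

### 2.2 The MIC, MICe, and MICr Statistics

Let $d=2$. For a $k\times\ell$ grid $G$ with $k,\ell\ge2$, let $I^\star(D|_G)$ be the mutual information of the cell frequencies divided by $\log_2\min\{k,\ell\}$. Then $\mathrm{MIC}(D,B)$ is the maximum of $I^\star(D|_G)$ over grids with $k\ell\le B$. The population value $\mathrm{MIC}_*$ is the corresponding supremum over all grids.

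For an integer $c\ge1$, $\mathrm{MICe}(D,B,c)$ uses fewer grids. When $k\le\ell$, the axis with $\ell$ parts is a mass equipartition, and the other axis merges adjacent parts of a size-$c\ell$ mass equipartition. The case $k>\ell$ is symmetric. $\mathrm{MICr}(D,L,B,c)$ is defined in the same way, using equal-width partitions of a public rectangle $L$.

We use three known facts, and only in Theorem 5.

- **(F1)** Replacing one record changes MICr by at most $\Delta_n=(4\log_2n+6)/n$ for $n\ge4$ (Lazarsfeld et al., 2022).
- **(F2)** On i.i.d. samples, $\mathrm{MIC}\to\mathrm{MIC}_*$ in probability if $B\to\infty$ and $B=O(n^\alpha)$ for some $\alpha<1/2$ (Reshef et al., 2016; Lazarsfeld and Johnson, 2021).
- **(F3)** For a distribution on $L$, the supremum of $I^\star$ over the MICr grids of all sizes is $\mathrm{MIC}_*$ (Lazarsfeld et al., 2022, Appendix B.2).

### 2.3 Differential Privacy

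Two sequences of length $n$ are *neighbors* if they differ in at most one entry. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$$
for all neighbors $D,D'$ and all events $O$. When $\delta=0$ it is $\varepsilon$-DP, or *pure* DP (Dwork et al., 2006). Throughout, $\varepsilon>0$.

Let $\mathcal A$ take $n$ entries, each a labeled record or a null symbol $\bot$. For a transform $T$, the mechanism $\mathcal A\circ T$ pads $T(D)$ to length $n$ with $\bot$, shuffles it uniformly, and runs $\mathcal A$. Only the output of $\mathcal A$ is published. The bin boundaries and the identities of the discarded records stay hidden.

Running times count arithmetic operations on real numbers.

## 3. Gap Mechanisms

### 3.1 GapSplit Mechanism

Our basic step splits a multiset in two. It takes a public total order on records and a *score* $u$ on labeled multisets. We require $|u(U)-u(U')|\le1$ whenever $U\sqsubseteq U'$.

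**Mechanism 1 (GapSplit).** Fix an integer $w\ge0$ and a real $\rho>0$. Sort the input $S$ as $z_1,\dots,z_N$. For $s\in\{0,\dots,N+w\}$, let
$$G_s(S)=\{(z_i,0):i\le s-w\}\ \cup\ \{(z_i,1):i>s\}.$$
Choose $s$ with probability proportional to $\exp(\rho\,u(G_s(S)))$, and output $G_s(S)$.

This is the exponential mechanism of McSherry and Talwar (2007), run over positions of the window. Every ordinary threshold split becomes some $G_s(S)$ after at most $w$ deletions. So with probability at least $1-\beta$, the score falls short of that of the best threshold by at most $w+\rho^{-1}\ln((N+w+1)/\beta)$. The score can reward balance, or it can measure how well the split predicts another field, as in a decision tree.

A *split schedule* is a finite sequence of rounds. In round $t$, a public function of each surviving record and its earlier labels assigns it to one of finitely many groups. GapSplit is then run independently on each group with parameters $(w_t,\rho_t)$. Each group may have its own order and score.

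**Theorem 1.** *Let $T$ be a split schedule, and let*
$$\sigma=\sum_t\Big(2\rho_t+\frac1{w_t+1}\Big).$$
*If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\mathcal A\circ T$ is $(\varepsilon+2\sigma,\ e^\sigma\delta)$-DP.*

The coefficient of $\varepsilon$ is one however many rounds are used. The number of groups and the size of the domain do not appear, and pure DP remains pure. For example, one split with $w=50$ and $\rho=0.01$ adds less than $0.08$ to any $\varepsilon$. The proof is in Appendix A.1.

### 3.2 GapGrid Mechanism

Repeated median splits produce a grid. We alternate between the columns, so that the many discards made at fine scales cannot disturb the coarse cuts.

**Mechanism 2 (GapGrid).** Let $K=2^h\ge2$ and $\gamma\in(0,1]$. For $t=0,\dots,h-1$, and for each of the $d$ columns in turn:

1. Group the survivors by the $t$ bits they have received for this column.
2. Run GapSplit on each group, ordered by this column, with
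$$\rho=\frac{\gamma}{8dh},\qquad w_t=\Big\lfloor\frac{8d(h-t)^2}{\gamma}\Big\rfloor,\qquad u=-|n_0-n_1|,$$
where $n_0$ and $n_1$ count the records receiving the new bits $0$ and $1$.

The $h$ bits for a column, read in binary and increased by one, give a label in $[K]$.

**Theorem 2.** *GapGrid runs in time polynomial in $n,d,K$, and $1/\gamma$, and has the following properties.*

1. *If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\mathcal A\circ\mathrm{GapGrid}$ is $(\varepsilon+\gamma,\ e^{\gamma/2}\delta)$-DP.*
2. *It always discards at most $48d^2K/\gamma$ records.*
3. *On every dataset, the expected number of survivors whose label in some column differs from the exact label is at most $27d^3Kh^3/\gamma$.*

Neither error bound depends on $n$. The proof is in Appendix A.2.

## 4. Jitter Mechanism

We next consider a transform that keeps every record. Its privacy cost is described by
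$$\theta(\varepsilon)=\ln\frac{2}{1+e^{-\varepsilon}}=\ln\big(1+\tanh(\varepsilon/2)\big).$$
Since $\theta(0)=0$ and $\theta'\le1/2$ on $[0,\infty)$, we have $\theta(\varepsilon)\le\varepsilon/2$.

Let $K=2^h$, and view the labels as the leaves of a complete binary tree. For $b\in\mathbb Z^K$, let $b(v)$ be the sum of the entries below node $v$. For an internal node $v$ with left child $v_0$, put
$$\xi_v(b)=b(v_0)-\lfloor b(v)/2\rfloor.$$
Set $\rho=\gamma/(4h)$ and $\tau=n^{-4}$. A nondecreasing label sequence $\varphi$ of any length, with bin sizes $b$, has weight
$$\omega(\varphi)=\tau^{|\{j:\,b_j>0\}|}\exp\Big(-\rho\sum_v|\xi_v(b)|\Big).$$

**Mechanism 3 (Jitter).** Independently for each column, draw a nondecreasing $\varphi\in[K]^n$ with probability proportional to $\omega(\varphi)$. Give the record of rank $r$ the label $\varphi_r$.

The exponential factor hides a shift in ranks. The factor $\tau$ makes a tiny bin much less likely than an empty one. This controls the rare outcomes in which boundaries crowd together, which pure DP does not allow us to ignore.

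**Theorem 3.** *Let $n\ge4$, $K=2^h\ge2$, and $\gamma\in(0,1]$, with $n/K\ge160\,h\ln n/\gamma$. Then Jitter runs in polynomial time and has the following properties.*

1. *If $\mathcal A$ is $\varepsilon$-DP, then $\mathcal A\circ\mathrm{Jitter}$ is $(\varepsilon+d\,\theta(\varepsilon)+d\gamma)$-DP.*
2. *In each column, with probability at least $1-1/n$, the number of labels at most $j$ is within $68\,h\ln n/\gamma$ of $jn/K$ for every $j$.*

The proof is in Appendix B.

## 5. Lower Bound

A *$K$-binning rule* sees a set of $n$ distinct reals, which form one column. It randomly discards some records and gives the rest labels in $[K]$ that are nondecreasing in that column. The rule may use the actual values and need not be efficient.

A sequence of rules $T_n$ is *balanced* if its smallest bin size tends to infinity in probability, uniformly over inputs. This is much weaker than asking for an approximate equipartition.

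**Theorem 4.** *Fix $\varepsilon>0$, $K\ge2$, and $W\ge0$. Let $T_n$ be balanced $K$-binning rules that always discard at most $W$ records. Let records carry one additional four-valued field. If $\mathcal A\circ T_n$ is $\varepsilon_n$-DP for every $\varepsilon$-DP mechanism $\mathcal A$, then*
$$\liminf_{n\to\infty}\varepsilon_n\ \ge\ \varepsilon+\ln\Big(1+\frac1{W/(K-1)+\coth(\varepsilon/2)}\Big).$$

The proof is in Appendix C. For $K$ a power of two, the bound matches both of our transforms on one column.

**No discards.** At $W=0$ the bound is $\varepsilon+\theta(\varepsilon)$. Jitter with $\gamma=n^{-1/2}$ is balanced and attains this limit. Keeping every record therefore costs a factor of about $3/2$ when $\varepsilon$ is small.

**Small additive cost.** Suppose that $\varepsilon_n\le\varepsilon+\gamma$, where $8\gamma\le\varepsilon\le1$. Then
$$\frac W{K-1}\ge\frac1{e^\gamma-1}-\coth\frac\varepsilon2\ge\frac1\gamma-\frac3\varepsilon\ge\frac1{2\gamma}.$$
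GapGrid is balanced by Theorem 2 and Markov's inequality. Its $48K/\gamma$ discards are thus optimal up to an absolute constant.

## 6. MIC Mechanisms

Lazarsfeld et al. (2022) consider two ways to add noise: to the statistic, and to the counts from which it is computed. Both can now be used with equal-mass bins. In this section $d=2$ and $\varepsilon\le1$. The proofs are in Appendix D.

### 6.1 MICj-Lap Mechanism

**Mechanism 4 (MICj-Lap).** Put $\gamma=\varepsilon/6$. Let $K$ be the largest power of two with $n/K\ge160\log_2n\,\ln n/\gamma$, and assume $n$ is large enough that $K\ge2$. Run Jitter, and replace each coordinate by $n/K$ times its label. Let MICj be the value of MICr on these points with $L=[0,n]^2$. Output $\mathrm{MICj}+\mathrm{Lap}(3\Delta_n/\varepsilon)$, truncated to $[0,1]$.

**Theorem 5.** *MICj-Lap is $\varepsilon$-DP. Its output distribution is unchanged by strictly increasing maps of either column. If neither column has ties, then:*

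1. *$\mathrm{MICj}\le\mathrm{MIC}(D,B)$ always.*
2. *With probability at least $1-2/n$, MICj is the maximum that defines MICe after each grid line has been moved past $O(\log^2n/\varepsilon)$ points.*

*For fixed $\varepsilon$ and $c$, $B$ as in (F2), and i.i.d. samples with continuous marginals, the output converges in probability to $\mathrm{MIC}_*$.*

The noise scale is $O(\log n/(\varepsilon n))$, compared with $\Theta(B\log n/(\varepsilon n))$ for the MICe-Lap mechanism of Lazarsfeld et al. Note that part 2 bounds the movement of the lines, and not the worst-case difference between MICj and MICe.

### 6.2 Releasing the Count Matrix

Let $\mathbf A(D)$ count the records in each cell of the exact $K\times K$ mass equipartition. Moving the leftmost point to the far right shifts a point across every column boundary, so $\mathbf A(D)$ can change by $\Theta(K)$ in $\ell_1$ norm. Laplace noise at that scale has total error $\Theta(K^3/\varepsilon)$.

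**Theorem 6.** *For $K=2^h\ge2$, there is an efficient $\varepsilon$-DP mechanism whose output $\widehat{\mathbf A}$ satisfies, on every dataset,*
$$\mathbb E\,\|\widehat{\mathbf A}-\mathbf A(D)\|_1\le\frac{2K^2}{\varepsilon}\Big(1+O\big(h^{3/2}/\sqrt K\big)\Big).$$

The leading term $2K^2/\varepsilon$ is exactly the error of the Laplace mechanism on a fixed public grid.

## 7. Related Work

The closest work cuts sorted data at noisy ranks. Bun et al. (2015) do so using a two-to-one correspondence between noise values. Cohen et al. (2023) handle adaptive slices at a cost independent of their number, under approximate DP and with a multiplicative loss in $\varepsilon$.

Imola et al. (2025) use correlated noise to place separated slices of fixed size, and they estimate one quantile from each slice. With budgets $\varepsilon_1$ for placement and $\varepsilon_2$ for estimation, their parameter under replacement is $2\varepsilon_1+3\varepsilon_2$. Their pure DP version needs a finite domain $X$ and slices about $K\log K\log|X|/\varepsilon$ ranks apart. GapSplit instead fixes the size of the *discarded* window. This gives a coefficient of one, pure privacy on any domain, and closure under repeated splitting.

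Beimel et al. (2015) run a private learner on data relabeled by a hidden hypothesis, chosen by the exponential mechanism among the labelings of the sample. They pay an additive constant in privacy and reduce it by subsampling. Sadigurschi and Stemmer (2021) delete records near the faces of a rectangle to limit composition over coordinates. Hu et al. (2024) bound the cost of deterministic preprocessing through its sensitivity. Andersson et al. (2026) study the related problem of counting in streams where one insertion shifts all later entries.

Three of our tools are borrowed. The stability notion in Appendix A is a randomized version of the stable transformations of McSherry (2009). The tree weights in Jitter follow the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). The use of Ramsey's theorem to remove dependence on data values follows Alon et al. (2019).

## 8. Discussion and Future Work

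These transforms support statements about bins, such as the mean outcome in the top decile. They do not reveal where that decile begins. An analysis that needs the boundary values must estimate them separately, on a restricted domain.

We have not run experiments. The constants in Theorem 1 are small, but those in the accuracy bounds are not optimized. As stated, Mechanism 4 needs $n$ of about $5\times10^5$ at $\varepsilon=1$.

Our lower bound concerns one column, and we do not know the optimal dependence on $d$ in Theorem 2 or Theorem 3. It would also be useful to know which other hidden choices become nearly free once a few records are discarded. A halfspace with a data-dependent direction is a natural next case.

# Appendices

## A. GapSplit and GapGrid Details

### A.1 Privacy of Split Schedules

For a nonnegative function $f$ on finite multisets, define
$$f^+(U)=\sup_{U\sqsubseteq U'}f(U'),\qquad f^-(U)=\inf_{U\sqsubseteq U'}f(U').$$
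Call a transform $T$ *$\sigma$-stable* if, for every multiset $S$, record $x$, and bounded $f\ge0$,
$$e^{-\sigma}\,\mathbb E f^-(T(S))\ \le\ \mathbb E f(T(S+x))\ \le\ e^{\sigma}\,\mathbb E f^+(T(S)).\tag{1}$$
All of our transforms have finitely many outcomes on a given input, so these expectations are finite sums. Theorem 1 rests on two lemmas.

**Lemma A.1.** *GapSplit is $(2\rho+1/(w+1))$-stable.*

**Lemma A.2.** *Applying independent $\sigma$-stable transforms to the groups of a public partition of the records is $\sigma$-stable. A $\sigma_1$-stable transform followed by a $\sigma_2$-stable transform is $(\sigma_1+\sigma_2)$-stable.*

We first deduce the theorem from them.

*Proof of Theorem 1.* The lemmas show that $T$ is $\sigma$-stable. Write the neighboring datasets as $S+x$ and $S+x'$, and fix an event $O$. For $|U|\le n$, let $f(U)$ be the probability of $O$ when $\mathcal A$ runs on $U$ after padding and shuffling. Put $f(U)=0$ otherwise.

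Suppose $|U|\le n-1$, $U\sqsubseteq U'$, and $U\sqsubseteq U''$. After padding, $U'$ and $U''$ differ by at most one replacement. Their shuffles can therefore be coupled to be neighbors, which gives $f^+(U)\le e^\varepsilon f^-(U)+\delta$. Using each side of (1) once,
$$\mathbb Ef(T(S+x))\le e^\sigma\big(e^\varepsilon\,\mathbb Ef^-(T(S))+\delta\big)\le e^{\varepsilon+2\sigma}\,\mathbb Ef(T(S+x'))+e^\sigma\delta.\qquad\square$$

*Proof of Lemma A.1.* Let $|S|=N$ and $S'=S+x$. Suppose $x$ is inserted after the first $p$ records. We claim that, for $0\le s\le N+w$,
$$G_s(S)\sqsubseteq G_s(S')\ \text{ if }s\le p+w,\qquad G_s(S)\sqsubseteq G_{s+1}(S')\ \text{ if }s\ge p.\tag{2}$$

In the first case, both lower parts consist of the first $(s-w)_+\le p$ records, so they agree. The upper parts are the top $(N-s)_+$ records of $S$ and the top $(N+1-s)_+$ records of $S'$. The latter contains the former and has at most one more element.

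In the second case, both upper parts consist of the top $(N-s)_+\le N-p$ records, so they agree. The lower parts are the bottom $(s-w)_+$ records of $S$ and the bottom $(s+1-w)_+$ records of $S'$, and the same containment holds. This proves (2).

Choose a pivot $q\in\{p,\dots,p+w\}$. Map each position $s'\in\{0,\dots,N+w+1\}$ to $\pi(s')=s'$ if $s'\le q$, and to $\pi(s')=s'-1$ otherwise. Every position for $S$ has one preimage, except $q$, which has two. By (2), $G_{\pi(s')}(S)\sqsubseteq G_{s'}(S')$. Hence for every $F\ge0$,
$$\sum_sF^-(G_s(S))\le\sum_{s'}F(G_{s'}(S'))\le\sum_sF^+(G_s(S))+F^+(G_q(S)).$$
Averaging over the $w+1$ pivots gives
$$\sum_sF^-(G_s(S))\le\sum_{s'}F(G_{s'}(S'))\le\Big(1+\frac1{w+1}\Big)\sum_sF^+(G_s(S)).\tag{3}$$

Now take $F=fe^{\rho u}$. The condition on the score gives $F^+\le e^\rho f^+e^{\rho u}$ and $F^-\ge e^{-\rho}f^-e^{\rho u}$. With $f=1$, inequality (3) shows that the normalizing constants $Z$ for $S$ and $Z'$ for $S'$ satisfy
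$$e^{-\rho}Z\le Z'\le e^\rho\Big(1+\frac1{w+1}\Big)Z.$$
Dividing (3) by $Z'$ proves (1) with $e^\sigma$ replaced by $e^{2\rho}(1+\frac1{w+1})$, which is at most $e^{2\rho+1/(w+1)}$. $\square$

*Proof of Lemma A.2.* For the first statement, $x$ belongs to one group. The combined output $Y$ of the other groups has the same law with or without $x$. Condition on $Y$ and apply (1) to the function $U\mapsto f(U+Y)$.

For the second statement, let $g(U)=\mathbb Ef(T_2(U))$. Stability of $T_2$ gives
$$g^+(U)\le e^{\sigma_2}\,\mathbb Ef^+(T_2(U)),\qquad g^-(U)\ge e^{-\sigma_2}\,\mathbb Ef^-(T_2(U)).$$
Now apply (1) for $T_1$ to $g$. $\square$

### A.2 Proof of Theorem 2

**Running time and privacy.** There are $d(K-1)$ splits, each with at most $n+w_0+1$ positions, so the running time is polynomial. GapGrid is a split schedule with
$$\sigma\le2dh\rho+\sum_{i=1}^h\frac{\gamma}{8i^2}\le\frac\gamma4+\frac\gamma4.$$
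Part 1 follows from Theorem 1.

**Discards.** Their number is at most
$$d\sum_{t<h}2^tw_t\le\frac{8d^2K}\gamma\sum_{i\ge1}\frac{i^2}{2^i}=\frac{48d^2K}\gamma.$$
We also note that at most $16\cdot2^td^2h^2/\gamma$ records are discarded through level $t$.

**Imbalance of one split.** We show that $\mathbb E|n_0-n_1|\le11/\rho$ for every input. If the input size $N$ is at most $1/\rho$, this is immediate.

Otherwise, consider $n_0-n_1=(s-w)_+-(N-s)_+$ as a function of $s$. It rises from $-N$ to $N$ in steps of at most two, and it takes each nonzero value at most once. It therefore takes at least $\lfloor1/\rho\rfloor\ge1/(2\rho)$ values in $[-1/\rho,1/\rho]$, so the normalizing constant is at least $1/(2e\rho)$. Since $\sum_{k\in\mathbb Z}|k|e^{-\rho|k|}\le2/\rho^2$, the expectation is at most $4e/\rho\le11/\rho$.

**Wrong labels.** Fix a column. We assign to each group $v$ an interval $(l,r]$ of original ranks that contains its records, starting with $(0,n]$. When $v$ is split, let $p$ be the largest original rank receiving bit $0$, or $p=l$ if there is none. The children receive $(l,p]$ and $(p,r]$.

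Let $g_v$ count the ranks in $(l,r]$ discarded up to and including this split, in any column. Then $\eta_v=p-(l+r)/2$ satisfies
$$|\eta_v|\le\tfrac12\big(|n_0-n_1|+g_v\big).$$
The intervals at level $t$ are disjoint, so
$$\sum_{v\text{ at level }t}\mathbb E|\eta_v|\le\frac{2^t}{2}\Big(\frac{88dh}{\gamma}+\frac{16d^2h^2}{\gamma}\Big)\le\frac{52\cdot2^td^2h^2}\gamma.\tag{4}$$

Let $0=p_0\le\dots\le p_K=n$ be the final endpoints, and put $e_j=p_j-jn/K$. The error at the cut made by $v$ is $\eta_v$ plus the average of the errors at the two ends of $v$. Thus $e_j=\sum_v\eta_vH_v(j)$, where $H_v$ is the tent function equal to one at the middle cut index of $v$ and zero at and beyond its end indices. At level $t$ we have $\sum_jH_v(j)=K/2^{t+1}$. By (4),
$$\sum_j\mathbb E|e_j|\le26\,d^2Kh^3/\gamma.$$

A survivor has a wrong label only if its rank lies between $p_j$ and $jn/K$ for some $j\in[K-1]$. Each $j$ accounts for at most $|e_j|+1$ ranks. Summing over the $d$ columns gives at most $27d^3Kh^3/\gamma$ in expectation. $\square$

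## B. Jitter Details

The hypotheses of Theorem 3 are in force throughout. They imply $K\le n$ and $7/n\le\gamma/4$.

### B.1 Computing Jitter

Let $Y_t(s)$ be the total weight of the ways to place $s$ records in a subtree of height $t$. Then $Y_0(0)=1$, $Y_0(s)=\tau$ for $s>0$, and
$$Y_{t+1}(s)=\sum_{a=0}^se^{-\rho|a-\lfloor s/2\rfloor|}\,Y_t(a)\,Y_t(s-a).$$
The table takes $O(n^2h)$ operations to fill. We then sample bin sizes from the root downward, choosing $a$ in proportion to its term.

### B.2 Jitter Privacy

Write $\varphi_{-i}$ for $\varphi$ with entry $i$ deleted. The following lemma says that a private mechanism can learn little about which entry was deleted.

**Lemma B.1.** *Let $\Lambda>0$ be a function on nondecreasing sequences in $[K]^{n-1}$. Suppose $\Lambda(\psi)\le e^{\varepsilon t}\Lambda(\psi')$ whenever $\psi$ and $\psi'$ differ in $t$ entries. Then for all $i,i'\in[n]$,*
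$$\mathbb E\Lambda(\varphi_{-i})\le e^{\theta(\varepsilon)+\gamma}\,\mathbb E\Lambda(\varphi_{-i'}).$$

*Proof of Theorem 3, part 1.* Fix neighbors $D,D'$ and an event $O$. We may assume that $O$ has positive probability on every input to $\mathcal A$, since otherwise pure DP makes it zero on every input. The $n-1$ common records have the same relative order in both datasets, in each column.

Given label sequences $\psi^1,\dots,\psi^d$ for these records, let $\Lambda(\psi^1,\dots,\psi^d)$ be the infimum of the probability of $O$, after shuffling, over all values of the remaining entry. For any value of that entry, the probability lies in $[\Lambda,e^\varepsilon\Lambda]$. Moreover, $\Lambda$ satisfies the hypothesis of Lemma B.1 in each argument.

Suppose the differing record has ranks $i_1,\dots,i_d$ in $D$ and $i'_1,\dots,i'_d$ in $D'$. The sequences $\varphi^1,\dots,\varphi^d$ are independent, so we can apply the lemma one column at a time:
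$$\mathbb E\Lambda(\varphi^1_{-i_1},\dots,\varphi^d_{-i_d})\le e^{d(\theta(\varepsilon)+\gamma)}\,\mathbb E\Lambda(\varphi^1_{-i'_1},\dots,\varphi^d_{-i'_d}).$$
Passing from $\Lambda$ to the actual probabilities costs one factor $e^\varepsilon$. $\square$

*Proof of Lemma B.1.* Put $\kappa=\rho h=\gamma/4$. Adding one record to a bin affects only the $h$ values $\xi_v$ above it, each by at most one. So the exponential factor of $\omega$ changes by a factor of at most $e^\kappa$ in either direction when an entry is inserted, and at most $e^{2\kappa}$ when an entry is changed.

*Step 1: reduction to a boundary event.* Say that $\psi$ has a *break at $i$* if $2\le i\le n-1$ and $\psi_{i-1}<\psi_i$. Consider the labels that can be inserted at position $i$ while keeping the sequence nondecreasing. Exactly two of them already occur in $\psi$ if there is a break at $i$, and exactly one otherwise. Every other such label contributes an extra factor $\tau$.

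Define
$$Q=\sum_\psi\omega(\psi)\Lambda(\psi),\qquad Q_i=\sum_\varphi\omega(\varphi)\Lambda(\varphi_{-i}),\qquad P(\psi)=\frac{\omega(\psi)\Lambda(\psi)}Q.$$
Grouping the terms of $Q_i$ by $\psi=\varphi_{-i}$ gives
$$e^{-\kappa}Q\le Q_i\le e^\kappa Q\,\big(1+P(\text{break at }i)+K\tau\big).\tag{5}$$

To bound the probability, put $\tilde\varepsilon=\varepsilon+2\kappa$, $\lambda=e^{-\tilde\varepsilon}$, and $R=\lfloor\ln n/\tilde\varepsilon\rfloor$. Then $\lambda^{-R}\le n$ and $\lambda^{R+1}\le1/n$. Two runs of equal labels meet at a break, and we distinguish cases by their lengths.

*Step 2: one run has length $t\le R$.* Give that run the label of the other run. One label disappears, so $P(\psi)$ is multiplied by at least $\lambda^t/\tau$. For a fixed side and a fixed $t$, this map is at most $K$-to-one. There are two sides and at most $n$ possible lengths, so this case has probability at most
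$$2n\cdot K\tau\lambda^{-R}\le2/n.$$

*Step 3: both runs are longer than $R$.* Slide the break to $i+t$, for any $|t|\le R$. The set of labels is unchanged, so $P(\psi)$ is multiplied by at least $\lambda^{|t|}$. The new sequence has exactly one break in $[i-R,i+R]$, and hence it determines both $t$ and $\psi$. This case therefore has probability at most
$$\Big(\sum_{|t|\le R}\lambda^{|t|}\Big)^{-1}=\frac{1-\lambda}{1+\lambda-2\lambda^{R+1}}\le\tanh(\tilde\varepsilon/2)+\frac4n.$$

Combining both cases with (5), and using $K\tau\le1/n$ and $\theta'\le1/2$,
$$\ln\frac{Q_i}{Q_{i'}}\le2\kappa+\theta(\tilde\varepsilon)+\frac7n\le\theta(\varepsilon)+3\kappa+\frac7n\le\theta(\varepsilon)+\gamma.\qquad\square$$

### B.3 Jitter Accuracy

We prove part 2 of Theorem 3 by comparison with independent noise. Let $m=n/K$, so that $\rho m\ge40\ln n$.

The map $b\mapsto(\xi_v(b))_v$ is a bijection from $\{b\in\mathbb Z^K:\sum_jb_j=n\}$ to $\mathbb Z^{K-1}$. Let $\nu$ be the law of $b$ when the $\xi_v$ are independent, with probabilities proportional to $e^{-\rho|\xi_v|}$. Under $\nu$,
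$$\mathbb E\,e^{\rho|\xi_v|/2}=\frac{\tanh(\rho/2)}{\tanh(\rho/4)}\le2.\tag{6}$$
The law of Jitter's bin sizes is proportional to
$$\nu(b)\,\mathbf 1[b\ge0]\,\tau^{-|\{j:\,b_j=0\}|}.\tag{7}$$

Let $|v|$ be the number of leaves below $v$, and put $e(v)=b(v)-m|v|$. Then $e(\mathrm{root})=0$, and each child $v'$ of $v$ satisfies
$$|e(v')|\le\tfrac12|e(v)|+|\xi_v|+\tfrac12.\tag{8}$$

**Prefix sums under $\nu$.** A proper prefix of the leaves is a disjoint union of left children of nodes on one root-to-leaf path. By (8), its error is at most $h+2\sum_v|\xi_v|$, where the sum runs along that path.

By (6) and Markov's inequality, a given path sum exceeds $8\ln n/\rho$ with probability at most $Kn^{-4}$. There are $K/2$ paths of internal nodes. So, except with probability $n^{-2}/2$, every prefix error is at most
$$h+16\ln n/\rho\le17\ln n/\rho=68\,h\ln n/\gamma.$$

**Empty bins.** Fix a nonempty $J\subseteq[K]$, and let $a_v=2|J\cap v|/|v|$ for internal nodes $v$. Then $a_v\le2$ and $\sum_va_v\le2|J|$. If $b_j\le0$ for all $j\in J$, iterating (8) gives
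$$m|J|\le\sum_{j\in J}|e(j)|\le\sum_va_v|\xi_v|+|J|.$$
Jensen's inequality and (6) give
$$\mathbb E\exp\Big(\frac\rho4\sum_va_v|\xi_v|\Big)\le\prod_v2^{a_v/2}\le2^{|J|}.$$
By Markov's inequality,
$$\tau^{-|J|}\,\nu(b_j\le0\text{ for all }j\in J)\le\big(2n^4e^{-\rho(m-1)/4}\big)^{|J|}\le(3n^{-6})^{|J|}.$$
The sum over nonempty $J$ is at most $(1+3n^{-6})^K-1\le n^{-2}/2$.

Thus the vectors with an empty bin have total weight at most $n^{-2}/2$ in (7), and the strictly positive vectors have total weight at least $1-n^{-2}/2$. On the latter, (7) equals $\nu$. The probability that Jitter has a larger prefix error than claimed is therefore at most $n^{-2}/(1-n^{-2}/2)\le1/n$. $\square$

## C. Lower Bound Details

We prove Theorem 4. Put $\lambda=e^{-\varepsilon}$. Since the rules are balanced, there are integers $M=M_n\to\infty$ such that the event
$$\mathcal E=\{\text{every bin holds at least }2M\text{ records}\}$$
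has probability $1-o(1)$, uniformly over inputs. All asymptotics are for $n\to\infty$ with $\varepsilon,K,W$ fixed.

**Removing the data values.** Each $n$-element set of integers determines a law on $([K]\cup\{\bot\})^n$, with outcomes listed in rank order. Partition these laws into finitely many classes of total variation diameter at most $n^{-2}$. Ramsey's theorem gives integers $k_1<\dots<k_{2n-1}$ whose $n$-element subsets all have laws in one class.

Fix one of those laws. Expectations below refer to it. We give $n-1$ common records the values $k_2,k_4,\dots,k_{2n-2}$. One further record can then be placed at any rank $r$ by giving it the value $k_{2r-1}$.

**The mechanisms.** The extra field takes the values *low*, *high*, *free*, and *marked*. For $j\in[K-1]$, an entry has cost one if it is low with label above $j$, high with label at most $j$, or marked. All other entries, including $\bot$, have cost zero.

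The mechanism $\mathcal A_j$ outputs $1$ with probability $\frac12\lambda^{\text{total cost}}$, and $0$ otherwise. Replacing an entry changes the total cost by at most one. The probability of output $1$ changes by a factor of at most $1/\lambda$, and that of output $0$ by at most $2-\lambda\le1/\lambda$. So $\mathcal A_j$ is $\varepsilon$-DP.

**The datasets.** For $M\le a\le n-1$, make the first $a$ common records low and the others high. Let $D_a$ have a free record at rank $a+1$. For $r\in[M]$, let $D_{a,r}$ instead have a marked record at rank $r$. The datasets $D_a$ and $D_{a,r}$ are neighbors.

For an outcome of the rule, let $N_a$ count the survivors among the first $a$ ranks, and let $C_j$ count the survivors with label at most $j$. If the first $a$ ranks were low and all the others high, monotonicity of the labels would make the total cost $|N_a-C_j|$. Put
$$y_{a,j}=\lambda^{|N_a-C_j|},\qquad V=\sum_{j=1}^{K-1}\sum_{a=M+1}^ny_{a,j}.$$

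**The free record.** On $D_a$, the record at rank $a+1$ costs zero. This is the smaller of the costs it would have as a low record and as a high record. Hence
$$\lambda^{\text{cost}}=\max\{y_{a,j},y_{a+1,j}\}=y_{a+1,j}+(y_{a,j}-y_{a+1,j})_+.$$
On $\mathcal E$, for each $j$ we have $y_{a,j}=1$ for some $a\ge2M$, and $y_{n,j}\le\lambda^{2M}$. The sum of $\lambda^{\text{cost}}$ over $j$ and $a$ is therefore at least
$$V+(K-1)(1-\lambda^{2M})\mathbf 1_{\mathcal E}.\tag{9}$$

**The marked record.** On $D_{a,r}$, the total cost is $|N_{a+1}-C_j|$, plus one if rank $r$ survives with a label at most $j$. On $\mathcal E$, every survivor among the first $M$ ranks has label $1$, and at most $W$ of those ranks are discarded. The sum of $\lambda^{\text{cost}}$ over $j$ and $a$, averaged over $r\in[M]$, is therefore at most
$$V\big(\lambda+W/M+\mathbf 1_{\mathcal E^c}\big).\tag{10}$$

**Bounding $V$.** As $a$ ranges over the surviving ranks, the values $N_a$ are distinct. These ranks contribute at most $\sum_{t\in\mathbb Z}\lambda^{|t|}=\coth(\varepsilon/2)$ for each $j$.

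Each discarded rank contributes at most $K-1$ in total, so $V=O(1)$ always. On $\mathcal E$, the $C_j$ are at least $2M$ apart, so each discarded rank contributes at most $1+K\lambda^M$. Also, $V\ge K-1$ on $\mathcal E$. Hence
$$K-1-o(1)\le\mathbb EV\le(K-1)\coth(\varepsilon/2)+W+o(1).\tag{11}$$

**Conclusion.** Apply the $\varepsilon_n$-DP inequality for $\mathcal A_j\circ T_n$ to $D_a$, $D_{a,r}$, and output $1$. Sum over $j$ and $a$, and average over $r$. Using the fixed law in place of the true laws changes each sum by at most $Kn\cdot n^{-2}=o(1)$. By (9) and (10),
$$\mathbb EV+K-1-o(1)\le e^{\varepsilon_n}\big(\lambda\,\mathbb EV+o(1)\big).$$
Together with (11), this gives
$$\liminf_{n\to\infty}e^{\varepsilon_n}\ge e^\varepsilon\Big(1+\frac{K-1}{(K-1)\coth(\varepsilon/2)+W}\Big).\qquad\square$$

## D. MIC Mechanism Details

### D.1 Proof of Theorem 5

**Privacy.** By (F1), the steps after Jitter form an $(\varepsilon/3)$-DP mechanism on labeled records. Theorem 3 gives the overall parameter
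$$\varepsilon/3+2\theta(\varepsilon/3)+2\gamma\le\varepsilon.$$
The mechanism uses only ranks, which proves invariance.

**The grids.** Without ties, each rescaled label is a nondecreasing function of its coordinate. A $k\times\ell$ grid on the rescaled labels thus induces a $k\times\ell$ grid on $D$ with the same counts, possibly with empty rows or columns. This proves part 1.

Let $m=n/K$, which is $O(\log^2n/\varepsilon)$ by the choice of $K$. By Theorem 3, with probability at least $1-2/n$, every cut in both columns is within $m/2$ of its target. Every rescaled label is then within $3m/2$ of the record's rank. A line at position $in/\ell$ in $[0,n]$ consequently separates the records at a rank within $3m/2+1$ of $in/\ell$. This is the position of the corresponding line of the size-$\ell$ mass equipartition, so part 2 follows.

**Consistency.** The Laplace noise tends to zero in probability. Part 1 and (F2) give $\mathrm{MICj}\le\mathrm{MIC}_*+o_P(1)$.

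For the other direction, let $F_X$ and $F_Y$ be the marginal distribution functions. The pair $(F_X(X),F_Y(Y))$ has uniform marginals and the same $\mathrm{MIC}_*$ as $(X,Y)$. Given $\eta>0$, fact (F3) supplies a fixed MICr grid on $[0,1]^2$ on which this pair has $I^\star>\mathrm{MIC}_*-\eta$. Its rescaling to $[0,n]^2$ is used by MICj once $B$ is large.

By the rank bound above and the Glivenko–Cantelli theorem, the rescaled labels divided by $n$ are uniformly within $o_P(1)$ of $(F_X(X_i),F_Y(Y_i))$. The grid lines have probability zero, so the cell frequencies converge to the population cell probabilities. Hence $\mathrm{MICj}\ge\mathrm{MIC}_*-2\eta$ with probability tending to one. $\square$

### D.2 Proof of Theorem 6

Put $\gamma=\varepsilon h^{3/2}/(4\sqrt K)$. Since $h^3\le4\cdot2^h$ for all integers $h\ge1$, we have $\gamma\le\varepsilon/2$.

Run GapGrid with $d=2$, count the survivors in each cell, and add independent $\mathrm{Lap}(2/(\varepsilon-\gamma))$ noise to each count. Replacing one labeled entry changes the counts by at most two in $\ell_1$ norm, so the counting mechanism is $(\varepsilon-\gamma)$-DP. By Theorem 2, the whole mechanism is $\varepsilon$-DP.

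A discarded record contributes at most one to the error, and a mislabeled record at most two. Hence
$$\mathbb E\|\widehat{\mathbf A}-\mathbf A(D)\|_1\le\frac{2K^2}{\varepsilon-\gamma}+\frac{192K+432Kh^3}{\gamma}=\frac{2K^2}{\varepsilon}\Big(1+O\big(h^{3/2}/\sqrt K\big)\Big).\qquad\square$$
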